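\documentclass[12pt, onecolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\Cif}{{\mathcal C}_{IFC}}
\newcommand{\Nor}{{\mathcal N}}
\newcommand{\RR}{{\mathbb R}}
\DeclareMathOperator{\Exp}{{\mathbb E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{An Elementary Proof of the Capacity Theorem for Gaussian Weak Interference Channels with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the two-user Gaussian interference channel in which one transmitter holds both messages and its cross gain is at most one in absolute value. The capacity region is known, and its standard proof rests on the entropy power inequality and on Costa's dirty paper theorem. We give a short proof that quotes neither. The converse splits the output of the stronger link into exchangeable pieces, so that the weaker link corresponds to a subset of them. The entropy comparison that is needed then follows from the fact that conditioning reduces entropy. Achievability for both users follows from one comparison of volumes of balls. The converse holds for arbitrary inputs meeting the power constraints, and the random codes that attain the region have Gaussian inputs.
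\end{abstract}

\section{Introduction}

In an interference channel (IFC), two transmitters $T_1$ and $T_2$ share a medium, and each has a message for its own receiver. The message sets are called \emph{degraded} when one transmitter, say $T_1$, also holds the message of the other. This model is also known as the cognitive radio channel \cite{DMT}. The extra knowledge lets $T_1$ reinforce the signal of $T_2$ at Receiver~2 and precode against it at Receiver~1.

Over a block of length $n$, the Gaussian IFC is
\begin{equation}
\begin{split}
Y_1&=X_1+aX_2+Z_1,\\
Y_2&=bX_1+X_2+Z_2,
\end{split}
\end{equation}
where $a,b\in\RR$, all signals lie in $\RR^n$, and $Z_1,Z_2\sim\Nor(0,I)$. The message $W_i$ is uniform on $\lceil 2^{nR_i}\rceil$ values, and $W_1,W_2,Z_1,Z_2$ are independent. A code specifies $X_1$ as a function of $(W_1,W_2)$, $X_2$ as a function of $W_2$, and an estimate of $W_i$ as a function of $Y_i$. A pair $(R_1,R_2)$ is achievable if some sequence of codes has vanishing average error probability and satisfies
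\begin{equation}\label{eq:power}
\limsup_{n\to\infty}\frac1n\Exp\norm{X_i}^2\le P_i,\qquad i=1,2.
\end{equation}
The capacity region $\Cif^{T_1}$ is the closure of the set of achievable pairs.

A \emph{random code} is a code drawn independently of the messages and noises, with power and error probability averaged over the draw. It has \emph{Gaussian inputs} if the $n$ pairs of input symbols are i.i.d.\ and jointly Gaussian. Logarithms are to base $2$, and $C(x)=\frac12\log(1+x)$.

For $\abs b\le1$, Wu, Vishwanath and Arapostathis \cite{WVA06} found the region with Gaussian inputs. The same region is optimal among all inputs, by Jovi\v{c}i\'c and Viswanath \cite[Thm.~4.1]{JV} and by \cite{WVA07}. The standard proof has two substantial ingredients. Achievability invokes Costa's dirty paper theorem \cite{Costa}. The converse follows Bergmans' argument for the broadcast channel \cite{Bergmans} and invokes the conditional entropy power inequality (EPI). That inequality is usually proved by integrating along a Gaussian perturbation (see \cite{Rioul11}); a shorter proof uses transport maps \cite{Rioul17}. For the broadcast channel, which is the case $P_2=0$, the EPI can be replaced by the I-MMSE formula together with a differential inequality for the minimum mean square error \cite{GWSV}. It can also be replaced by a proof that an optimizer exists, followed by a doubling argument \cite{GN}.

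In this paper we prove the theorem, for arbitrary inputs, without these analytic tools. The converse uses only Fano's inequality, the basic rules for entropy, the Gaussian maximum entropy bound and the Cauchy--Schwarz inequality. It involves no differentiation, transport map, compactness argument or single-letterization. Achievability uses the law of large numbers and the probability that a Poisson process misses a ball. No coding theorem is quoted.

The proof contains two lemmas. Their content is known, and the contribution here is the short, complete route through them to the capacity region. Lemma~\ref{lem:code} is a form of Costa's theorem. It uses Costa's scaling in the manner of the lattice strategies of Erez, Shamai and Zamir \cite{ESZ}, with Poisson processes in place of lattice cosets. Stationary Poisson codebooks were studied by Anantharam and Baccelli \cite{AB}, and Li and Anantharam \cite{LA} derived the Gelfand--Pinsker theorem from their Poisson matching lemma. Here a union bound suffices.

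Lemma~\ref{lem:split} is the linear form of the EPI with one white Gaussian summand and rational weights. We prove it by applying the argument for Han's inequality \cite{Han} to an explicit exchangeable family. The closest earlier idea known to us is that of Kamath and Nair \cite{KN}, who found the strong data processing constant between a sum of i.i.d.\ variables and a partial sum by an elementary argument. For Gaussian summands their result amounts to the scalar, unconditional case of the lemma. Other uses of rotation and symmetry to prove special cases of the EPI are described in \cite[Sec.~3]{MNT}.

\section{The capacity region under weak interference and one-sided cooperation}

\begin{thm}\label{thm:main}
Let $a\in\RR$, $\abs b\le1$ and $P_1,P_2\ge0$. Then $\Cif^{T_1}$ is the set of nonnegative pairs $(R_1,R_2)$ such that, for some $\alpha\in[0,1]$,
\begin{align}
R_1&\le\frac12\log(1+\alpha P_1),\label{eq:R1}\\
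R_2&\le\frac12\log\frac{1+b^2P_1+P_2+2\abs b\sqrt{(1-\alpha)P_1P_2}}{1+b^2\alpha P_1}.\label{eq:R2}
\end{align}
Random codes with Gaussian inputs have the same capacity region.
\end{thm}

We prove the two directions in turn.

\subsection*{Achievability}

One construction serves both users.

\begin{lem}\label{lem:code}
Let $p\ge0$ and $N>0$, and suppose that $R=0$ or $0<R<C(p/N)$. For each $n$ there is a random code for $M=\lceil2^{nR}\rceil$ messages, with encoder $x(w,s)$ and decoder $d(y)$, such that for every fixed message $w$ and every fixed $s\in\RR^n$:
\begin{itemize}
\item[(i)] $x(w,s)\sim\Nor(0,pI)$;
\item[(ii)] if $Z\sim\Nor(0,NI)$ is independent of the code, then $\Pr\{d(x(w,s)+s+Z)\ne w\}\le\epsilon_n$, where $\epsilon_n\to0$ does not depend on $(w,s)$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
If $R=0$ there is only one message, and a single Gaussian vector will do. Otherwise put
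\[
\lambda=\frac{p}{p+N},\qquad \delta=\lambda^2N+(1-\lambda)^2p=\frac{pN}{p+N}.
\]
Since $C(p/N)=\frac12\log(p/\delta)$, we can fix $r>\delta$ with $R<\frac12\log(p/r)$.

Let $\Pi_1,\dots,\Pi_M$ be independent homogeneous Poisson processes in $\RR^n$. Choose their intensity so that a ball of radius $\sqrt{nv}$ contains on average $(v/p)^{n/2}$ points of each. Independently, let $L$ be distributed as the norm of an $\Nor(0,pI)$ vector. The encoder finds the point $\lambda s+\Delta$ of $\Pi_w$ nearest to $\lambda s$, and sends
\[
x=x(w,s)=L\,\Delta/\norm\Delta .
\]
On receiving $y$, the decoder returns the index of the process that comes nearest to $\lambda y$.

The law of $\Delta$ is invariant under orthogonal maps and does not depend on $(w,s)$. This gives (i). Moreover
\[
\Pr\{\norm\Delta^2>nv\}=\exp\bigl(-(v/p)^{n/2}\bigr),
\]
so $\norm\Delta^2/n\to p$ in probability. The same holds for $L^2/n$, and hence $\norm{x-\Delta}/\sqrt n\to0$ in probability.

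For $Y=x+s+Z$, the offset of $\lambda Y$ from the point chosen by the encoder is
\[
D=\lambda Y-(\lambda s+\Delta)=\bigl[\lambda Z-(1-\lambda)x\bigr]+(x-\Delta).
\]
Its law does not depend on $(w,s)$. The bracket is $\Nor(0,\delta I)$, so $\norm D^2/n\to\delta$ in probability. An error requires that $\norm D^2>nr$, or that another process has a point within $\sqrt{nr}$ of $\lambda Y$. The other processes are independent of $Y$. The error probability is therefore at most
\[
\epsilon_n=\Pr\{\norm D^2>nr\}+2^{nR}(r/p)^{n/2},
\]
which tends to zero by the choice of $r$.
\end{IEEEproof}

\medskip
Fix $\alpha\in[0,1]$. Let $c=\pm\sqrt{(1-\alpha)P_1}$, with the sign chosen so that $bc\ge0$, and let $g=bc+\sqrt{P_2}$. The right side of \eqref{eq:R2} equals $C\bigl(g^2/(1+b^2\alpha P_1)\bigr)$. It suffices to treat pairs in which each rate is either zero or strictly below its bound.

Draw two independent codes from Lemma~\ref{lem:code}. The first, with encoder $x^{(1)}$, has $(R,p,N)=(R_1,\alpha P_1,1)$. The second, with encoder $x^{(2)}$, has $(R,p,N)=(R_2,1,(1+b^2\alpha P_1)/g^2)$. (If $g=0$, then $R_2=0$, any $N$ will do, and Receiver~2 has nothing to decode.) Put
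\[
U=x^{(2)}(W_2,0),\qquad S=(c+a\sqrt{P_2})\,U,\qquad V=x^{(1)}(W_1,S),
\]
and transmit
\begin{equation}\label{eq:inputs}
X_1=V+cU,\qquad X_2=\sqrt{P_2}\,U.
\end{equation}
The outputs are
\[
Y_1=V+S+Z_1,\qquad Y_2=gU+(bV+Z_2).
\]

Condition on both messages and on the second code. Then $S$ is fixed, so Receiver~1 has vanishing error probability by (ii). By (i), the conditional law of $V$ is always $\Nor(0,\alpha P_1I)$, so $V$ is independent of the messages and the second code. Thus $bV+Z_2$ is white Gaussian noise independent of them, and (ii) applied to $Y_2/g$ shows that Receiver~2 also has vanishing error probability. As $U$ and $V$ are independent white Gaussian vectors, this random code has Gaussian inputs, with powers $P_1$ and $P_2$.

To obtain a deterministic code, run the construction with powers $\theta P_1,\theta P_2$, where $\theta<1$ is close enough to $1$ to preserve the strict rate inequalities. Replace any codeword with $\norm{X_i}^2>nP_i$ by zero. By the law of large numbers this adds $o(1)$ to the error probability. Every realization now meets \eqref{eq:power}, and some realization has error probability at most the average.

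\subsection*{Converse}

Write $h$ for differential entropy and $\phi(v)=\frac n2\log(2\pi ev)$ for the entropy of $\Nor(0,vI)$. The maximum entropy bound reads $h(Y)\le\phi(\Exp\norm Y^2/n)$.

\begin{lem}\label{lem:split}
Let $Y\in\RR^n$ have finite second moment, and let $h(Y|W)$ be finite. Let $G\sim\Nor(0,vI)$, with $v>0$, be independent of $(W,Y)$. For every rational $t\in[0,1]$,
\begin{equation}\label{eq:split}
h\bigl(\sqrt t\,Y+\sqrt{1-t}\,G\,\big|\,W\bigr)-\phi(v)\ \ge\ t\,\bigl[h(Y|W)-\phi(v)\bigr].
\end{equation}
\end{lem}

\begin{IEEEproof}
The case $t=0$ is trivial, so let $t=k/m$ with $1\le k\le m$. Take i.i.d.\ copies $G_1,\dots,G_m$ of $G$, independent of $(W,Y)$, and let $\bar G$ be their average. Split $Y$ into the pieces
\[
A_i=\frac{Y}{\sqrt m}+G_i-\bar G,\qquad i=1,\dots,m,
\]
and put $F_j=h(A_1,\dots,A_j|W)-j\phi(v)$, with $F_0=0$.

To evaluate $F_j$ for $j\ge1$, apply to $(A_1,\dots,A_j)$ an orthogonal $j\times j$ matrix with first row $(1,\dots,1)/\sqrt j$. This preserves entropy. The first of the resulting vectors is
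\[
\sqrt{j/m}\;Y+B,\qquad\text{where}\quad B=\frac1{\sqrt j}\sum_{i\le j}(G_i-\bar G)\sim\Nor\bigl(0,(1-j/m)vI\bigr).
\]
Every other row sums to zero, so it cancels the common term $Y/\sqrt m-\bar G$. These rows therefore give $j-1$ orthonormal combinations of $G_1,\dots,G_j$, which are i.i.d.\ $\Nor(0,vI)$. They are uncorrelated with $B$, because $G_1,\dots,G_j$ have equal coefficients in $B$. Hence they are independent of $(W,Y,B)$ and contribute $(j-1)\phi(v)$ to the entropy. It follows that
\[
F_j=h\bigl(\sqrt{j/m}\;Y+\sqrt{1-j/m}\;G\,\big|\,W\bigr)-\phi(v),
\]
which is finite by the hypotheses on $Y$. So \eqref{eq:split} says that $F_k\ge\frac kmF_m$.

The pieces are exchangeable given $W$, and conditioning reduces entropy. Thus, for $1\le j<m$,
\[
h(A_{j+1}|A_1,\dots,A_j,W)\le h(A_{j+1}|A_2,\dots,A_j,W)=h(A_j|A_1,\dots,A_{j-1},W).
\]
By the chain rule, the increments of $F_j$ are nonincreasing. Since $F_0=0$, we get $F_k/k\ge F_m/m$.
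\end{IEEEproof}

\medskip
Suppose that $(R_1,R_2)$ is achieved by deterministic or random codes. Let $K$ denote the code and put $W=(W_2,K)$; for a deterministic code, $W$ is simply $W_2$. Since $X_2$ is a function of $W$, Fano's inequality gives
\begin{align}
nR_1-o(n)&\le I(W_1;Y_1|W)=h(X_1+Z_1|W)-\phi(1),\label{eq:fano1}\\
nR_2-o(n)&\le I(W_2;Y_2|K)\le h(Y_2)-h(bX_1+Z_2|W).\label{eq:fano2}
\end{align}

Define $p^*\ge0$ by $R_1=C(p^*)$. Fix $p\in(-1,p^*)$ such that
\[
t=\frac{b^2(1+p)}{1+b^2p}
\]
is rational. Because $\abs b\le1$, we have $t\in[0,1]$. Such $p$ exist arbitrarily close to $p^*$: if $0<\abs b<1$, then $t$ is continuous and strictly increasing in $p$, and otherwise $t$ is identically $0$ or $1$. By \eqref{eq:fano1}, for all large $n$,
\begin{equation}\label{eq:start}
h(X_1+Z_1|W)\ge\phi(1+p).
\end{equation}
This one inequality controls both terms in \eqref{eq:fano2}.

\emph{The second term.} Apply Lemma~\ref{lem:split} with $Y=X_1+Z_1$ and $v=1+p$. The right side of \eqref{eq:split} is nonnegative by \eqref{eq:start}, so
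\[
h\bigl(\sqrt t\,X_1+\sqrt t\,Z_1+\sqrt{1-t}\,G\,\big|\,W\bigr)\ge\phi(1+p).
\]
The noise in this expression has variance
\[
\kappa^2=t+(1-t)(1+p)=\frac{1+p}{1+b^2p}
\]
per coordinate, and $t=b^2\kappa^2$. Given $W$, the vector is therefore distributed as $\kappa(bX_1+Z_2)$, up to an overall sign. Dividing it by $\kappa$ yields
\begin{equation}\label{eq:lower}
h(bX_1+Z_2|W)\ge\phi(1+b^2p).
\end{equation}

\emph{The first term.} Let $\mu=\Exp[X_1|W]$. By \eqref{eq:start} and the maximum entropy bound,
\[
\phi(1+p)\le h(X_1-\mu+Z_1)\le\phi\bigl(1+\Exp\norm{X_1-\mu}^2/n\bigr).
\]
Hence $\Exp\norm{X_1-\mu}^2\ge np$, and
\[
\Exp\norm\mu^2=\Exp\norm{X_1}^2-\Exp\norm{X_1-\mu}^2\le n(P_1-p)+o(n).
\]
In particular $p\le P_1$. Since $X_2$ is a function of $W$, the Cauchy--Schwarz inequality gives
\[
\abs{\Exp\langle X_1,X_2\rangle}=\abs{\Exp\langle\mu,X_2\rangle}\le n\sqrt{(P_1-p)P_2}+o(n).
\]
Expanding $\Exp\norm{Y_2}^2$ and using the maximum entropy bound again, we obtain
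\begin{equation}\label{eq:upper}
h(Y_2)\le\phi\Bigl(1+b^2P_1+P_2+2\abs b\sqrt{(P_1-p)P_2}\Bigr)+o(n).
\end{equation}

Insert \eqref{eq:lower} and \eqref{eq:upper} into \eqref{eq:fano2}, divide by $n$, and let $n\to\infty$:
\[
R_2\le\frac12\log\frac{1+b^2P_1+P_2+2\abs b\sqrt{(P_1-p)P_2}}{1+b^2p}.
\]
Finally let $p\uparrow p^*$. Then $p^*\le P_1$, so $p^*=\alpha P_1$ for some $\alpha\in[0,1]$, and \eqref{eq:R1} and \eqref{eq:R2} hold. The set described in the theorem is closed, so this completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\bigskip
Exchanging the roles of the users gives the region $\Cif^{T_2}$ of the channel in which $T_2$ holds both messages and $T_1$ holds only its own.

\begin{cor}
Let $b\in\RR$, $\abs a\le1$ and $P_1,P_2\ge0$. Then $\Cif^{T_2}$ is the set of nonnegative pairs $(R_1,R_2)$ such that, for some $\beta\in[0,1]$,
\[
R_1\le\frac12\log\frac{1+P_1+a^2P_2+2\abs a\sqrt{(1-\beta)P_1P_2}}{1+a^2\beta P_2},\qquad
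R_2\le\frac12\log(1+\beta P_2).
\]
\end{cor}

\medskip
\begin{rem}
Theorem~\ref{thm:main} contains the main theorem of \cite{WVA06} in the form given there. Read \eqref{eq:inputs} as a single-letter law, with independent $U\sim\Nor(0,1)$ and $V\sim\Nor(0,\alpha P_1)$. The right sides of \eqref{eq:R1} and \eqref{eq:R2} are then $I(X_1;Y_1|X_2,U)$ and $I(U,X_2;Y_2)$. Also $g^2=[b\ \,1]\,\Sigma\,[b\ \,1]^{\mathsf T}$, where $\Sigma$ is the covariance of $(cU,\sqrt{P_2}\,U)$. A capacity region is closed, and it is convex by time sharing, so the closure and convex hull taken in \cite{WVA06} add no points.
\end{rem}

\medskip
\begin{rem}
In the converse, $W$ being given, all $m$ pieces together are equivalent to the output $X_1+Z_1$ of the direct link. Any $k$ of them are equivalent to the output $bX_1+Z_2$ of the cross link. In both cases what remains after the rotation is independent noise. The weaker Gaussian link thus acts by erasing pieces, which is why the elementary rules for entropy give a sharp bound. With $P_2=0$, the argument proves Bergmans' converse for the two-receiver scalar Gaussian broadcast channel.
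\end{rem}

\medskip
\begin{rem}
The Sato-type outer bound in \cite[Thm.~III.1, eq.~(7)]{RTD} is evaluated by maximum entropy alone, and is said there to reduce to \eqref{eq:R1}--\eqref{eq:R2} when $\abs b\le1$. It cannot, however, replace Lemma~\ref{lem:split} for all parameters. Take $P_2=0$, $P_1>0$ and $0<\abs b<1$. With $X_1\sim\Nor(0,P_1)$, that bound admits every pair with $R_2\le C(b^2P_1)$ and $R_1+R_2\le C(P_1)$. These include $\bigl(C(P_1)-C(b^2P_1),\,C(b^2P_1)\bigr)$. In Theorem~\ref{thm:main}, by contrast, $R_2=C(b^2P_1)$ forces $\alpha=0$ and hence $R_1=0$.
\end{rem}

\section{Conclusions and Future Work}

We have derived from first principles the known capacity region of the Gaussian IFC in which $T_1$ holds both messages and $\abs b\le1$. A nearest-point code gives achievability for both users, and a splitting into exchangeable pieces gives the entropy comparison in the converse. Two questions are left open by this treatment: (i) whether a similar splitting works for vector channels, where the two links are no longer related by a single fraction $k/m$; and (ii) whether it gives useful outer bounds when $\abs b>1$.

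\end{document}
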